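# Whether Neighborhood Sampling Learns the Same Graph Neural Network Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neighborhood sampling makes graph neural networks cheaper to train, and one expects it to reproduce full-graph training when enough samples are drawn. Niu, Anitescu, and Chen (2025) support this expectation with a closed-form kernel model of infinitely wide networks. We show that, for networks trained to convergence on freshly drawn samples, their limit theorem cannot be made quantitative and their formulas cannot be made both exact and efficient. On one fixed graph, with two layers and uniform layer-wise sampling, it is undecidable from the node features whether the learned prediction tends to the full-graph prediction as the sample size grows. When it does, no computable function bounds the number of samples required. For the other two samplers they study, determining the learned prediction is PSPACE-complete, even with fanout three. The results hold for every Lipschitz, non-polynomial activation.

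## 1 Introduction

A graph neural network (GNN) computes the output at a node from a neighborhood that can grow exponentially with depth. Large-scale training therefore replaces each aggregation by a random estimate, drawn layer by layer (Chen et al., 2018) or node by node (Hamilton et al., 2017). The resulting gradients are biased but consistent (Chen & Luss, 2018). Consistency of gradients, however, does not identify the network at which training ends.

Niu et al. (2025) address this question through neural tangent kernels (NTKs). They represent a sampler by a *masking matrix*, the second moment of its random weights, and insert this matrix into the kernel recursion of a graph convolutional network (GCN). They obtain formulas for the trained network that need only $N\times N$ matrices on an $N$-node graph. Their Theorem 7 states that the modeled network approaches its full-graph counterpart as the sample size increases.

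Two improvements suggest themselves. One is to say how many samples are enough. The other is to remove an approximation: the recursion averages over the sample inside every layer, whereas all channels of an actual network share one sample, so that infinite width does not perform this average. We prove that neither improvement is possible in general for the converged network. Our findings are as follows.

1. (Section 4.1) For layer-wise sampling with replacement, agreement with full-graph training in the sampling limit is undecidable. Where agreement holds, it has no computable rate. The graph and labels are fixed, and only the features of two nodes vary.

2. (Section 4.2) For layer-wise sampling without replacement and for node-wise sampling, it is PSPACE-complete to decide whether the converged prediction equals $1$, and also whether its variance vanishes. Both questions take polynomial time without sampling.

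3. (Section 4.3) Higher-order masks do not help. For every $r$, two samplers with identical moments up to order $r$ learn opposite predictions on a graph with $2r+8$ nodes.

These are worst-case statements about the end of training. They do not concern a fixed finite training time.

## 2 Background: Infinitely Wide GCN and Neighborhood Sampling

### 2.1 Infinitely Wide GCN

Our graphs are simple, undirected, and unweighted, with node set $\mathcal V$ and $N=|\mathcal V|$. We use mean aggregation, so $A(x,v)=1/\deg(x)$ for each neighbor $v$ of $x$. An $L$-layer GCN with $L\ge2$ computes

$$
Z^{(l)}=\frac{\sigma_w}{\sqrt{d_{l-1}}}AX^{(l-1)}W^{(l)}+\sigma_b\mathbf 1b^{(l)},\qquad X^{(l)}=\phi(Z^{(l)}),
$$

and outputs the single column $Z^{(L)}$. The parameters are initialized as independent standard normals. Throughout, $\sigma_w,\sigma_b>0$, and $\phi$ is Lipschitz and not a polynomial. This covers ReLU and erf.

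At infinite width, the covariance and the NTK satisfy (Niu et al., 2025, Theorems 1 and 2)

$$
K^{(l)}=\sigma_b^2\mathbf 1\mathbf 1^T+\sigma_w^2AC^{(l-1)}A^T,\qquad
\Theta^{(l)}=\sigma_b^2\mathbf 1\mathbf 1^T+\sigma_w^2AV^{(l-1)}A^T. \tag{1}
$$

Here $C^{(0)}=V^{(0)}=X^{(0)}(X^{(0)})^T/d_0$ and, with $z\sim\mathcal N(0,K^{(l)})$,

$$
C^{(l)}=\mathrm E[\phi(z)\phi(z)^T],\qquad V^{(l)}=C^{(l)}+\Theta^{(l)}\odot\mathrm E[\dot\phi(z)\dot\phi(z)^T].
$$

The same recursion applies when each layer has its own matrix $A$.

### 2.2 Neighborhood Sampling

We consider the three samplers of Niu et al. (2025). Different layers are sampled independently.

**Definition 1 (Layer-wise, with replacement).** Draw $n$ nodes independently and uniformly. If $v$ is drawn $n_v$ times, multiply column $v$ of $A$ by $Nn_v/n$.

**Definition 2 (Layer-wise, without replacement).** Keep each column $v$ independently with probability $q(v)$ and divide it by $q(v)$. Set the other columns to zero.

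**Definition 3 (Node-wise).** Given a fanout $k$, keep each entry of row $x$ independently with probability $q_x=\min\{1,k/\deg(x)\}$ and divide it by $q_x$. Set the other entries to zero.

## 3 Evolution Under Resampling

Let $\Omega$ be the finite set of outcomes of a sampler. An outcome $\omega$ replaces $A$ in layer $l$ by $A^{(l)}_\omega$. We adjoin an outcome $\circ$, of probability zero, that leaves $A$ unchanged. Write $f(x,\omega)$ for the network output at $x$ under $\omega$.

Training with a fresh sample at each step is stochastic gradient descent on

$$
\mathcal L(f)=\frac1{2|\mathcal T|}\sum_{x\in\mathcal T}\mathrm E_\omega\big(f(x,\omega)-y_x\big)^2, \tag{2}
$$

where $\mathcal T$ is the training set. The family $f(x,\omega)$ is an ordinary GCN on $\mathcal V\times\Omega$, with one diagonal block $A^{(l)}_\omega$ for each outcome. Let $\widehat K$ and $\widehat\Theta$ be its output kernels, given by (1). The standard continuous-time, infinite-width dynamics (Jacot et al., 2018) are

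$$
\frac{df}{dt}=-\eta\,\widehat\Theta\,\nabla_f\mathcal L,\qquad f(0)\sim\mathcal N(0,\widehat K). \tag{3}
$$

All our results concern (3). Full-graph training is the case in which $\circ$ has probability one.

To describe the limit, define the *state* of a node in each layer by

$$
u^{(1)}(x,\omega)=\sum_vA^{(1)}_\omega(x,v)X^{(0)}(v,:),\qquad
u^{(l)}(x,\omega)=\sum_vA^{(l)}_\omega(x,v)\,\delta_{u^{(l-1)}(v,\omega)}.
$$

A first-layer state is a feature vector. A later state is a finite measure on the states of the preceding layer. Let $\mathcal F$ be the space of functions

$$
f(x,\omega)=c+\sum_vA^{(L)}_\omega(x,v)\,g\big(u^{(L-1)}(v,\omega)\big), \tag{4}
$$

where $c\in\mathbb R$ and $g$ is an arbitrary real function on states.

**Lemma 1.** *Almost surely, the solution of (3) converges to a minimizer $f_\infty$ of $\mathcal L$ over $\mathcal F$. The variance of $f_\infty(x,\omega)$ over the initialization is zero if and only if all such minimizers agree at $(x,\omega)$.*

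We call $f_\infty(x,\circ)$ the *prediction* at $x$. It is the output of the trained network on the full graph. Proofs are collected in Appendix B.

## 4 Lower Bounds Under Neighborhood Sampling

### 4.1 Layer-Wise Sampling With Replacement

The free group $F_2$ embeds in $SL_2(\mathbb Z)$, so $\Gamma=F_2\times F_2$ embeds block-diagonally in $SL_4(\mathbb Z)$. Mihailova (1958) constructed a finitely generated subgroup $H\le\Gamma$ for which no algorithm decides whether a given $S\in\Gamma$ lies in $H$. We fix this subgroup.

**Theorem 2.** *There exist a graph, a training set with labels in $\{0,\pm1\}$, a test node $x_*$, and features $X^{(0)}(S)\in\mathbb Z^{N\times53}$ for $S\in\Gamma$ with the properties below. Only two rows of $X^{(0)}(S)$ depend on $S$, and they list the entries of $S$ and $-S$, padded with zeros. For the two-layer GCN:*

*(i) Full-graph training predicts $1$ at $x_*$ almost surely.*

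*(ii) Training under Definition 1, with $n$ samples in each layer, predicts at $x_*$ a deterministic rational number $\mu_n(S)$, computable from $n$ and $S$.*

*(iii) In the sampling limit,*

$$
\lim_{n\to\infty}\mu_n(S)=\begin{cases}1,&S\in H,\\0,&S\notin H.\end{cases}
$$

*Parts (ii) and (iii) also hold when inference is sampled, that is, for $\mathrm E_\omega f_\infty(x_*,\omega)$.*

Hence no algorithm decides whether sampling learns the same prediction in the limit.

The construction, given in Appendix A, hides the group in the sampling noise. Two nodes with opposite features cancel on the full graph. Under sampling, they leave an integer fluctuation of order $\sqrt n$. A training node whose two neighbors share such fluctuations ties the value of $g$ at a matrix $w$ to its value at $Mw$, simultaneously for all typical $w$. With such a node for each generator $M$ of $H$, a label spreads along an orbit of $H$. The test node reads whether the label has reached $S$.

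One might still hope for a sample-size bound that is valid whenever the limit is correct. The next result excludes any such bound, however large.

**Corollary 3.** *For every computable $F:\mathbb N\to\mathbb N$ and every $\delta>0$, there are $S\in\Gamma$ and $n\ge F(\max_{ij}|S_{ij}|)$ such that $\mu_n(S)<\delta$, although both the sampling limit and the full-graph prediction equal $1$.*

In Theorem 2, several training nodes look alike on the full graph, so the full-graph NTK is singular on the training set. The formulas of Niu et al. (2025) invert this block. Assuming that it is invertible does not restore decidability.

**Proposition 4.** *There is a second fixed graph, with features depending on $S$ in the same way, whose full-graph NTK is positive definite on the training set. Its mean full-graph prediction at the test node is $0$. Its sampled prediction is deterministic, and tends to $0$ if $S\in H$ and to $-1/2$ otherwise.*

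### 4.2 Layer-Wise Sampling Without Replacement and Node-Wise Sampling

The other two samplers become exact at $q\equiv1$ and at maximal fanout, respectively. For them, we ask what is learned with a given budget. An instance consists of a graph, rational features and labels, a test node, the depth in unary, and the sampler's parameters.

**Theorem 5.** *Consider two questions about the prediction at the test node: (a) is its variance zero, and (b) does it equal $1$ almost surely? Without sampling, both are decidable in polynomial time. Both are PSPACE-complete in each of the following cases:*

*(i) Definition 2, with $L=2$ and $q(v)\in\{1/2,1\}$;*

*(ii) Definition 3, with $L=3$;*

*(iii) Definition 3, with fanout $k=3$ and $L=O(\log N)$.*

*Question (b) remains PSPACE-hard under the promise that the prediction is almost surely $1$ or almost surely $-1$.*

In the reduction, the random sample supplies the tape of a Turing machine. A single training node then enforces one instruction on exponentially many tapes.

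### 4.3 Discussions

By Theorem 5, no polynomial-time algorithm approximates the converged mean with additive error less than $1$, unless $\mathrm P=\mathrm{PSPACE}$. This applies to every polynomial-time refinement of the programmable kernels of Niu et al. (2025).

The most direct refinement would replace the masking matrix by tensors of higher moments. That approach fails without any complexity assumption.

**Proposition 6.** *For every $r\ge2$, there are a two-layer instance with $2r+8$ nodes and two unbiased layer-wise samplers with the following properties. Any $r$ of the random column weights have the same joint law under both samplers. One sampler predicts $1$ almost surely, and the other predicts $-1$.*

The lower bounds on the value of the prediction in Theorems 2 and 5 and Proposition 6 use only that training minimizes (2) over $\mathcal F$. They therefore apply to any sufficiently expressive GCN trained to a global minimum, inside or outside the kernel regime.

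## 5 Additional Related Work and Concluding Remarks

Liu et al. (2026) bound the convergence and generalization of a one-layer GNN in terms of batch size and fanout. Wang et al. (2026) identify the sampled loss, plus step-size corrections, as the objective of mini-batch training. For linear regression, Lin et al. (2022) show that vanishing data augmentation need not select the minimum-norm interpolant. Thus the mere failure of such a limit has a precedent. To our knowledge, neither undecidability nor a complexity lower bound was known for what neighborhood sampling learns.

Several of our ideas come from other settings. Dao et al. (2019) and HaoChen et al. (2021) view augmentation as a Markov chain or a graph on inputs. Papp et al. (2021) use random node deletion to expose structure that message passing misses. Our energy is a signed version of the label-propagation energy of Zhu et al. (2003). Bogopolski et al. (2010) pass from Mihailova's subgroup to undecidable orbit problems, and Lewis and Papadimitriou (1982) treat computation as undirected reachability. Chatziafratis et al. (2019) encode polynomial-space computation in the trajectory of online gradient descent. In our construction, the computation is encoded in the minimizers of a convex quadratic, independently of the trajectory.

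We leave open the complexity of Definition 2 when one probability is used at all nodes, and the case $\sigma_b=0$. It also remains to find checkable conditions on the graph and features under which the converged network has a quantitative sampling limit. Corollary 3 shows that some condition is necessary.

## References

- R. Bhattacharya and R. Ranga Rao. *Normal Approximation and Asymptotic Expansions.* Wiley, 1976.
- O. Bogopolski, A. Martino, and E. Ventura. Orbit decidability and the conjugacy problem for some extensions of groups. *Trans. AMS*, 2010.
- A. Borodin. On relating time and space to size and depth. *SIAM J. Comput.*, 1977.
- V. Chatziafratis, T. Roughgarden, and J. Wang. On the computational power of online gradient descent. *COLT*, 2019.
- J. Chen and R. Luss. Stochastic gradient descent with biased but consistent gradient estimators. Preprint, 2018.
- J. Chen, T. Ma, and C. Xiao. FastGCN: Fast learning with graph convolutional networks via importance sampling. *ICLR*, 2018.
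- T. Dao, A. Gu, A. Ratner, V. Smith, C. De Sa, and C. Ré. A kernel theory of modern data augmentation. *ICML*, 2019.
- W. Hamilton, R. Ying, and J. Leskovec. Inductive representation learning on large graphs. *NeurIPS*, 2017.
- J. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.
- M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
- H. Lewis and C. Papadimitriou. Symmetric space-bounded computation. *Theoret. Comput. Sci.*, 1982.
- C.-H. Lin, C. Kaushik, E. Dyer, and V. Muthukumar. The good, the bad and the ugly sides of data augmentation. arXiv:2210.05021, 2022.
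- M. Liu, D. Zheng, J. Su, and C. Wu. Full-graph vs. mini-batch training: Comprehensive analysis from a batch size and fan-out size perspective. *ICLR*, 2026.
- K. Mihailova. The occurrence problem for direct products of groups. *Dokl. Akad. Nauk SSSR*, 1958.
- K. Mulmuley. A fast parallel algorithm to compute the rank of a matrix over an arbitrary field. *Combinatorica*, 1987.
- Z. Niu, M. Anitescu, and J. Chen. Neighborhood sampling does not learn the same graph neural network. arXiv:2509.22868, 2025.
- P. Papp, K. Martinkus, L. Faber, and R. Wattenhofer. DropGNN: Random dropouts increase the expressiveness of graph neural networks. *NeurIPS*, 2021.
- C. Wang, A. Vialle, R. Vaysse, and T. Bonald. Implicit regularization of mini-batch training in graph neural networks. arXiv:2605.22480, 2026.
- X. Zhu, Z. Ghahramani, and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. *ICML*, 2003.

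## A Details of the Graph in Theorem 2

Let $\mathcal M$ be a finite generating set of $H$ that contains $I$ and is closed under inversion. Put $\Lambda=\mathbb Z^{4\times4}$ and $d=16$. Features lie in $\Lambda\times\Lambda\times\mathbb Z^{d+2}\times\mathbb Z^3$. We call the last block the *tag*.

The graph has *sources*, *hidden nodes*, and *terminals*. Only sources have nonzero features. The terminals are the training nodes and the test node. Each hidden node is adjacent to one terminal and to some sources, and there are no other edges.

**Sources.** A *pool* for a linear map $P$ from $\mathbb Z^r$ to the feature space consists of $2r$ sources with features $\pm Pe_1,\dots,\pm Pe_r$. Weighted by the first-layer counts $n_v$, these features sum to $P\xi$, where $\xi\in\mathbb Z^r$ lists the differences of counts. We use the following disjoint pools:

$$
\xi_M\mapsto(\xi_M,M\xi_M,0;0)\quad(M\in\mathcal M),\qquad \alpha\mapsto(\alpha,0,0;0),\qquad \beta\mapsto(0,\beta,0;0),
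$$

$$
\gamma\mapsto(0,0,\gamma;0),\qquad \zeta\mapsto(\zeta I,0,0;0),\qquad \zeta'\mapsto(0,\zeta'S,0;0).
$$

Here $\xi_M,\alpha,\beta\in\Lambda$, $\gamma\in\mathbb Z^{d+2}$, and $\zeta,\zeta'\in\mathbb Z$. Only the last pool depends on $S$.

For each sign $\varepsilon=\pm1$, add four sources whose only nonzero block is the tag. Their tags are $\varepsilon e_1$, $\varepsilon e_2$, $\varepsilon e_3$, and $\varepsilon(N-1)e_3$. The first contributes $\varepsilon z_1e_1$, the second contributes $\varepsilon z_2e_2$, and the last two together contribute $\varepsilon z_3e_3$. We suppress the dependence of $z_i$ on $\varepsilon$. Note that $\mathrm Ez_1=\mathrm Ez_2=n/N$ and $\mathrm Ez_3=n$.

**Hidden nodes and terminals.** Each state in the table below belongs to its own hidden node, which is joined to the sources whose variables appear in that state. The first three rows are training nodes, and each is present for both signs.

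| Terminal | Label | States of its hidden neighbors |
|---|---|---|
| Anchor | $\varepsilon$ | $(\zeta I,\beta,0;\varepsilon z_1e_1)$ |
| Link $M\in\mathcal M$ | $0$ | $(\xi_M,M\xi_M+\beta,0;\varepsilon z_1e_1)$ and $(\xi_M+\alpha,M\xi_M,0;\varepsilon z_2e_2)$ |
| Readout | $0$ | $(\alpha,\zeta'S,\gamma;\varepsilon z_2e_2)$ and $(0,0,\gamma;\varepsilon z_3e_3)$ |
| Test node $x_*$ | none | $(0,0,0;z_3e_3)$ |

Add pendant sources with zero features until all hidden nodes have the same degree $\Delta$. The actual states are then those in the table multiplied by $N/(n\Delta)$. We omit this common factor. The number $N$ counts all nodes and does not depend on the features.

## B Proofs

### B.1 Proof of Lemma 1 (Converged network)

We show by induction on $l\ge1$ that the entries of the layer-$l$ kernels depend only on the layer-$l$ states of their two indices, and that $C^{(l)}$ is positive definite on distinct states.

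The first assertion follows from (1). Moreover,

$$
K^{(l)}(u,u')=\sigma_b^2+\sigma_w^2\langle u,u'\rangle,
$$

where $\langle u,u'\rangle=u\cdot u'/d_0$ for $l=1$ and $\langle u,u'\rangle=u^TC^{(l-1)}u'$ for $l>1$. By induction, this is an inner product on a finite-dimensional space. The Gaussian field with covariance $K^{(l)}$ is therefore $u\mapsto\sigma_bb+\sigma_w\langle w,u\rangle$, with $(b,w)$ standard normal.

Suppose that $a^TC^{(l)}a=0$ on distinct states $u_i$. Then $\sum_ia_i\phi(b+\langle w,u_i\rangle)=0$ for almost all $(b,w)$, and by continuity for all $(b,w)$. For continuous non-polynomial $\phi$, the functions $\phi(b+\langle w,\cdot\rangle)$ span a dense subspace of the continuous functions on any compact set (Leshno et al., 1993). Hence $a=0$, which completes the induction. The Schur product theorem gives $V^{(l)}\succeq C^{(l)}\succ0$.

Let $B$ be the matrix whose row $(x,\omega)$ is the measure $u^{(L)}(x,\omega)$. Then

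$$
\widehat K=\sigma_b^2\mathbf 1\mathbf 1^T+\sigma_w^2BC^{(L-1)}B^T,\qquad
\widehat\Theta=\sigma_b^2\mathbf 1\mathbf 1^T+\sigma_w^2BV^{(L-1)}B^T. \tag{5}
$$

Both matrices have range $\operatorname{span}(\mathbf 1)+\operatorname{range}(B)=\mathcal F$. Thus $f(0)$ is a nondegenerate Gaussian on $\mathcal F$.

Equation (3) is the gradient flow of a nonnegative quadratic on $\mathcal F$, for the inner product $f^T\widehat\Theta^{+}f'$. It converges to the orthogonal projection of $f(0)$ onto the affine space of minimizers. This projection is a nondegenerate Gaussian on that space, which proves both claims. ∎

### B.2 Proof of Theorem 2 (Undecidability of the sampling limit)

**Step 1: Full-graph training.** The full graph corresponds to replacing every count by $n/N$. All pool variables vanish, so only the tags remain. Zero loss is attained exactly when $c+g$ equals $\varepsilon$, $-\varepsilon$, and $\varepsilon$ at the states tagged $\varepsilon(n/N)e_1$, $\varepsilon(n/N)e_2$, and $\varepsilon ne_3$, respectively. The test node sees the tag $ne_3$, so its prediction is $1$. This proves (i).

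**Step 2: The sampled loss.** Consider a training node with label $y$ and $h\in\{1,2\}$ hidden neighbors. Let $g_1,\dots,g_h$ be the values of $g$ at their states. The second-layer sample is independent of these states. Averaging the squared error over it gives

$$
\Big(c+\frac1h\sum_ig_i-y\Big)^2+\frac1{h^2n}\Big(N\sum_ig_i^2-\Big(\sum_ig_i\Big)^2\Big). \tag{6}
$$

Let $\mathcal U$ be the finite set of states that the hidden neighbors of training nodes take with positive probability. Since $N>2$, the loss is a strictly convex quadratic in $(c,g|_{\mathcal U})$ with computable rational coefficients. Its minimizer is unique, rational, and computable.

Write $t_z=(0,0,0;ze_3)$. For every possible value $z$ of $z_3$, the state $t_z$ lies in $\mathcal U$: it occurs at the positive readout when all remaining draws fall on zero-feature nodes. The value $z=n$ is possible, and $t_n$ is the state that the test node sees on the full graph. This proves (ii) for both kinds of inference.

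Let $\iota$ negate the tag. The map $(c,g)\mapsto(-c,-g\circ\iota)$ preserves the loss, because it exchanges the two signs. By uniqueness, $c=0$ and $g\circ\iota=-g$ on $\mathcal U$. Hence

$$
\mu_n(S)=g(t_n),\qquad \mathrm E_\omega f_\infty(x_*,\omega)=\mathrm E\,g(t_{z_3}). \tag{7}
$$

Put $\kappa=n/(n+N-1)$ and $\rho=(n-1)/(n+N-1)$. Then $1/n\le1-\rho\le N/n$. Setting $c=0$ in (6) and multiplying by $\kappa$ shows that $g$ minimizes

$$
\mathcal E(g)=\sum_{\text{anchors}}\mathrm E\big(g(u)-\varepsilon\kappa\big)^2
+\frac14\sum_{\text{links, readouts}}\mathrm E\Big[\rho\big(g(u)+g(u')\big)^2+(1-\rho)\big(g(u)^2+g(u')^2\big)\Big], \tag{8}
$$

where $u,u'$ are the states in the table. Setting the derivative in $g(u)$ to zero expresses $g(u)$ as a convex combination of numbers of the form $\pm\kappa$ and $-\rho g(u')$. Since $\rho<1$, it follows that $|g|\le\kappa\le1$ on $\mathcal U$.

**Step 3: Local probabilities.** We use the lattice local limit theorem (Bhattacharya & Ranga Rao, 1976, §22) in the following form. Let $Y$ be a sum of $n$ i.i.d. bounded vectors in $\mathbb Z^r$ whose law gives positive mass to $0$ and to each unit vector $e_i$. Then, for a nondegenerate centered Gaussian density $\psi$,

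$$
\sup_y\Big|n^{r/2}\Pr(Y=y)-\psi\big((y-\mathrm EY)/\sqrt n\big)\Big|\to0. \tag{9}
$$

Every list of distinct pool and tag variables is such a sum. Its point probabilities are therefore $\lesssim n^{-r/2}$ everywhere, and $\gtrsim n^{-r/2}$ within distance $O(\sqrt n)$ of its mean.

Fix $R>1$. From now on $n$ is large, and implied constants may depend on $R$, on $S$, and on any other fixed matrix. Define

$$
J=\{j\in\mathbb Z:\sqrt n/R\le|j|\le R\sqrt n\},
$$

$$
W=\{(a,z)\in\Lambda\times\mathbb Z:\|a\|_\infty\le R\sqrt n,\ |z-\mathrm Ez_1|\le R\sqrt n\}.
$$

Then $|J|\asymp n^{1/2}$ and $|W|\asymp n^{(d+1)/2}$.

Let $\mathcal O=\{jMS:j\in J,\ M\in H\}$. This set is invariant under left multiplication by $H$. It is contained in $\bigcup_{j\in J}j\Lambda$, so it has $\lesssim\sqrt n\log^dn$ elements whose entries are bounded by $\sqrt n\log n$. By Hoeffding's inequality, $\xi_M$ has a larger entry with probability at most $2d\exp(-\tfrac12\log^2n)$. Therefore

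$$
\Pr(\xi_M\in\mathcal O)\lesssim n^{-(d-1)/2}\log^dn,\qquad \Pr(\gamma=0)\lesssim n^{-(d+2)/2}. \tag{10}
$$

If $S\notin H$, then $\mathcal O$ contains no multiple of $I$. Indeed, if $jMS$ is such a multiple, then $\det(MS)=1$ forces $MS=\pm I$. The group $\Gamma$ is torsion-free, so $MS=I$ and $S\in H$.

**Step 4: The energy on the orbit is small.** For $w\in\Lambda$ and $\nu=(a,z)$ with $z>0$, define

$$
\mathrm{left}(w,\nu)=(w,a,0;ze_1),\qquad \mathrm{right}(w,\nu)=(a,w,0;ze_2).
$$

Let $\theta=\kappa$ if $S\in H$, and $\theta=0$ otherwise. Obtain $\tilde g$ from $g$ by assigning $\theta$ to all left states with $w\in\mathcal O$ and $-\theta$ to all right states with $w\in\mathcal O$.

The modified states occur in (8) only at terminals of positive sign, and only on these events:

- at the anchor, when $\zeta I\in\mathcal O$;
- at link $M$, when $\xi_M\in\mathcal O$, which is equivalent to $M\xi_M\in\mathcal O$;
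- at the readout, when $\gamma=0$.

Let $\mathcal E_{\mathcal O}$ be the part of (8) contributed by the first two kinds of event. The readout integrand, including its factor $1/4$, lies in $[0,1]$ for both $g$ and $\tilde g$. Minimality of $g$ thus gives

$$
\mathcal E_{\mathcal O}(g)\le\mathcal E_{\mathcal O}(\tilde g)+\Pr(\gamma=0).
$$

We now bound $\mathcal E_{\mathcal O}(\tilde g)$. The event $z_1z_2=0$ has exponentially small probability, and all integrands are bounded. Off this event, each link integrand equals $(1-\rho)\theta^2/2$. The anchor then contributes nothing, because $\theta=\kappa$ if $S\in H$ and its event is empty if $S\notin H$. By (10),

$$
\mathcal E_{\mathcal O}(g)\lesssim
\begin{cases}n^{-(d+1)/2}\log^dn,&S\in H,\\ n^{-(d+2)/2},&S\notin H.\end{cases} \tag{11}
$$

**Step 5: Propagation along the orbit.** Let $(j,\nu,\nu')$ be uniform on $J\times W\times W$, and let $\|\cdot\|$ be the corresponding $L^2$ norm. For fixed $w\in HS$, define the random variables

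$$
\ell_w=g(\mathrm{left}(jw,\nu)),\qquad r_w=-g(\mathrm{right}(jw,\nu')).
$$

Consider the event that link $M$ sees the pair $\mathrm{left}(jw,\nu)$, $\mathrm{right}(jMw,\nu')$. It prescribes the $3d+2$ coordinates of $(\xi_M,\alpha,\beta,z_1,z_2)$, each within $O(\sqrt n)$ of its mean. Its probability is therefore

$$
\gtrsim n^{-(3d+2)/2}\asymp\frac{n^{-(d-1)/2}}{|J||W|^2}.
$$

In particular, these states lie in $\mathcal U$. Distinct triples $(j,\nu,\nu')$ give disjoint events, all contained in $\{\xi_M\in\mathcal O\}$. Since $\rho\ge1/2$ and $1-\rho\ge1/n$, we obtain

$$
\mathcal E_{\mathcal O}(g)\gtrsim n^{-(d-1)/2}\Big(\|\ell_w-r_{Mw}\|^2+\frac1n\|r_{Mw}\|^2\Big). \tag{12}
$$

Suppose first that $S\notin H$. Take $w=S$ and $M=I$. Then (11) and (12) give $\|r_S\|^2\lesssim n^{-1/2}$.

Suppose next that $S\in H$. Then $\|\ell_w-r_{Mw}\|^2\lesssim n^{-1}\log^dn$ for each fixed $w\in H$ and $M\in\mathcal M$. Also, the anchor sees $\mathrm{left}(jI,\nu)$ with probability $\gtrsim n^{-(d+2)/2}\asymp1/(|J||W|)$. Hence $\|\ell_I-\kappa\|^2\lesssim\mathcal E_{\mathcal O}(g)\to0$. Write $S=M_s\cdots M_1$ with $M_i\in\mathcal M$, and consider the sequence

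$$
\kappa,\ \ell_I,\ r_{M_1},\ \ell_{M_1},\ r_{M_2M_1},\ \dots,\ r_S.
$$

Its length does not depend on $n$. Consecutive differences tend to zero in norm, where the passage from $r_w$ to $\ell_w$ uses the link $I$.

In both cases we conclude that

$$
\|r_S-\theta\|\to0. \tag{13}
$$

**Step 6: The readout.** For $z>0$, the state $t_z$ occurs in (8) only at the positive readout. Its first-order condition reads

$$
g(t_z)=\rho\,\mathrm E\big[-g(\alpha,\zeta'S,0;z_2e_2)\ \big|\ \gamma=0,\ z_3=z\big]. \tag{14}
$$

Fix $R_0$ and let $|z-n|\le R_0\sqrt n$. Apply (9) to $(\zeta',\alpha,z_2,\gamma,z_3)$ and to $(\gamma,z_3)$, and divide. The conditional point probabilities of $(\zeta',\alpha,z_2)$ equal $n^{-(d+2)/2}(\psi_z+o(1))$, uniformly. Here $\psi_z$ is a Gaussian density in the centered and rescaled variables, with fixed covariance and with mean bounded in terms of $R_0$.

This has two consequences. On $J\times W$, the conditional law is at most a constant multiple of the uniform law. By Riemann summation, its mass outside $J\times W$ is at most $\delta_R+o(1)$, where $\delta_R\to0$ as $R\to\infty$ with $R_0$ fixed. Combining (13), (14), $|g|\le1$, and $\rho\to1$ gives

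$$
\limsup_{n\to\infty}\ \sup_{|z-n|\le R_0\sqrt n}|g(t_z)-\theta|\le2\delta_R.
$$

The left side does not depend on $R$, so it is zero. Since $\kappa\to1$, taking $z=n$ in (7) proves (iii). For sampled inference, use in addition that $(z_3-n)/\sqrt n$ is tight and $|g(t_{z_3})|\le1$. ∎

### B.3 Proof of Corollary 3 (No computable sample size)

We may take $\delta\in(0,1)$ rational. Suppose that the claim fails for some $F$. Then $\mu_n(S)\ge\delta$ for every $S\in H$ and every $n\ge F(\max_{ij}|S_{ij}|)$.

Given $S\in\Gamma$, run two searches in parallel. The first looks for $S$ among the products of elements of $\mathcal M$. The second looks for $n\ge F(\max_{ij}|S_{ij}|)$ with $\mu_n(S)<\delta$, which can be tested by Theorem 2(ii). The first search ends exactly when $S\in H$. By our supposition and Theorem 2(iii), the second ends exactly when $S\notin H$. This decides membership in $H$, a contradiction. ∎

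### B.4 Proof of Proposition 4 (Invertible training kernel)

Modify Appendix A as follows, with $N$ denoting the new number of nodes.

1. Add a fourth tag direction $e_4$, with sources like those for $e_3$. In both directions, use the coefficient $N-2$ in place of $N-1$.
2. For each sign, add a second readout that uses $e_4$ in place of $e_3$, and a new pool with $I$ in place of $S$.
3. Divide the training nodes into classes: the two anchors, the two links of each $M$, and the four readouts. Give each class a *switch*, a source whose feature is a new unit coordinate. Join it to all hidden neighbors of that class.
4. Give the test node two hidden neighbors in place of one. Join each to its own new source, with tags $Ne_3$ and $-Ne_4$, respectively. Their full-graph states have tags $ne_3$ and $-ne_4$ and are otherwise zero.

Equalize the hidden degrees as before.

*Full-graph training.* Every training node now sees a state that no other training node sees. The training rows of $B$ are thus linearly independent, and (5) shows that the training block of the NTK is positive definite.

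Consider the orthogonal map that sends the tag $(\tau_1,\tau_2,\tau_3,\tau_4)$ to $-(\tau_1,\tau_2,\tau_4,\tau_3)$ and fixes the other coordinates. It permutes the training nodes, negates their labels, and exchanges the two test states. The kernel depends only on inner products of states. The mean prediction is linear in the labels, so it equals its own negative and is zero.

*Sampled training.* Step 2 of Section B.2 applies unchanged. If the switch of a training node is not drawn in the first layer, all its states have zero switch coordinates. Otherwise none of them does. The energy therefore splits into two parts on disjoint sets of states, and the test states belong to the part with zero switch coordinates.

Each switch is missed with the same probability $(1-1/N)^n$. Conditionally on this event, the counts come from $n$ uniform draws among $N-1$ nodes. After division by this common probability, the relevant part of the energy is (8) under that law of the counts, with the extra readouts. Under this law $\mathrm Ez_3=\mathrm Ez_4=n$.

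Steps 3–6 now apply to each of the two readouts. The other readout only adds one more term $\Pr(\gamma=0)$ in Step 4. At the tag $ne_3$, the value of $g$ tends to $1$ if $S\in H$ and to $0$ otherwise. At the tag $ne_4$ it tends to $1$, because $I\in H$. Since $g$ is odd in the tag, the prediction tends to $0$ or $-1/2$, respectively. ∎

### B.5 Proof of Theorem 5 (PSPACE-completeness)

**Upper bounds.** Given two outcomes, equality of states can be decided in polynomial time, by computing the classes of equal states layer by layer on two copies of the graph. Represent each state by the first pair $(v,\omega)$ that produces it. The normal equations of (2) in the unknowns $(c,g)$ then have exponential size, with rational entries computable in polynomial space.

By Lemma 1, question (a) asks whether the test functional lies in the row space of these equations. Question (b) asks the same after appending the right-hand side to the equations and the entry $1$ to the functional. Both are comparisons of ranks. Rational rank is computable in polylogarithmic space (Mulmuley, 1987; Borodin, 1977), so both questions are in PSPACE. Without sampling, the system has polynomial size.

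**The machine.** Fix a PSPACE-complete language. It is decided by a deterministic machine on $m$ binary tape cells, with $m$ polynomial in the input length. We may assume that the machine has one accepting and one rejecting configuration, neither with a successor, and that it reaches one of them from the initial configuration in an even number of steps.

A *control* is a pair consisting of an internal state and a head position. Let $\mathcal I$ be the disjoint union of the controls and the cells. A configuration is a vector in $\{0,1\}^{\mathcal I}$ with exactly one control equal to $1$.

A *template* is a vector $T\in\{0,1,*\}^{\mathcal I}$ with stars only at cells. For $z\in\{0,1\}^m$, let $T(z)$ replace each star at cell $i$ by $z_i$. Each control and scanned bit that admit a move define two templates $T,T'$. They specify the control and that cell before and after the move, and have stars at all other cells. The pairs $(T(z),T'(z))$ are exactly the steps of the machine. The initial, accepting, and rejecting configurations are templates without stars.

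Create a separate node $v_T$ for each occurrence of a template, and add the following terminals:

- for each pair $T,T'$, a training node with label $0$, adjacent to $v_T$ and $v_{T'}$;
- a training node with label $1$, adjacent to the node of the accepting configuration;
- a training node with label $-1$, adjacent to the node of the rejecting configuration;
- the test node, adjacent to the node of the initial configuration.

All features not specified below are zero. We will complete the graph so that the following holds.

> $(\star)$ Sampling does not alter the rows of the terminals. There are an injective map $\operatorname{enc}$ and a random $z$ with full support on $\{0,1\}^m$ such that $u^{(L-1)}(v_T,\omega)=\operatorname{enc}(T(z))$ for every $T$. For templates without stars, this also holds at $\omega=\circ$.

Assume $(\star)$, and put $G=c+g\circ\operatorname{enc}$. The loss is zero exactly when $G(s)+G(s')=0$ for every step $s\to s'$, and $G$ equals $1$ and $-1$ at the accepting and rejecting configurations.

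These equations have a solution. Set $G(s)=(-1)^r$ if the run from $s$ accepts after $r$ steps, $G(s)=-(-1)^r$ if it rejects after $r$ steps, and $G(s)=0$ otherwise. Every minimizer therefore has zero loss. Following the run from the initial configuration shows that every minimizer predicts $1$ if the machine accepts and $-1$ if it rejects. This proves hardness of (b) under the promise.

For (a), remove the node labeled $-1$ from the training set. If the machine accepts, the prediction is still forced. If it rejects, multiply $G$ by any constant on the configurations whose runs reject. The loss remains zero and the prediction changes. By Lemma 1, the variance is zero exactly when the machine accepts.

**Realizing $(\star)$ under Definition 2.** For each $i\in\mathcal I$, add a source with feature $e_i$, and join it to every $v_T$ with $T_i=1$. For each cell $i$, add another source with feature $e_i/2$ and $q=1/2$, and join it to every $v_T$ with $T_i=*$. All other nodes have $q=1$. Add pendant nodes so that all $v_T$ have the same degree $\Delta$.

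Let $z_i$ indicate that the second source of cell $i$ is kept in the first layer. Then $u^{(1)}(v_T,\omega)=T(z)/\Delta$, which proves case (i).

**Realizing $(\star)$ under Definition 3.** Choose $k,L\ge3$ with $(k-1)^{L-2}\ge|\mathcal I|$. Pad $\mathcal I$ with coordinates that are always $0$ until equality holds. Below each $v_T$, build a complete $(k-1)$-ary tree of depth $L-2$ whose leaves are indexed by $\mathcal I$ in a common order. Leaves have height $1$, roots have height $L-1$, and terminals have height $L$. Every node of height at least $2$ has degree at most $k$, so its row is not sampled.

If $T_i\in\{0,1\}$, leaf $i$ is private to its tree and has one pendant neighbor with feature $2T_ie_i$. Its first-layer state is $T_ie_i$.

All leaves $i$ with $T_i=*$, across all trees, are identified as one node. Give this node a pendant neighbor with feature $ke_i$, and further pendant neighbors until its degree exceeds $k$. Its first-layer state is $z_ie_i$, where the $z_i$ are independent nondegenerate Bernoulli variables.

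Let $o_1=0$ and $o_l=\delta_{o_{l-1}}$. By induction on $l$, a node of height $h>l$ has layer-$l$ state $o_l$. Hence a node of height $2\le h\le L-1$ has layer-$h$ state

$$
\frac1k\Big(\delta_{o_{h-1}}+\sum_{\text{children }v}\delta_{u^{(h-1)}(v,\omega)}\Big).
$$

Consider the set of indices $i$ below this node with $T(z)_i=1$. By induction on $h$, the displayed state depends only on this set, and equals $o_h$ when the set is empty. It also determines the set, as the union of the sets determined by its atoms. At the roots, this gives $(\star)$.

The choices $(L,k)=(3,|\mathcal I|+1)$ and $(L,k)=(2+\lceil\log_2|\mathcal I|\rceil,3)$ both give graphs of polynomial size. They prove cases (ii) and (iii). ∎

### B.6 Proof of Proposition 6 (Higher-order masks)

Put $m=r+1$. For each sign $\varepsilon$, take a training node with label $\varepsilon$ and one hidden neighbor. Join this hidden node to $m$ sources of its own, with features $e_1,\dots,e_m$. The test node lies on a separate edge. All other features are zero, and there are $2m+6=2r+8$ nodes.

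Both samplers act only on the sources in the first layer, and give each source weight $0$ or $2$. The first sampler keeps a uniformly random subset of even size among the positive sources and, independently, one of odd size among the negative sources. The second sampler exchanges the parities. Under either sampler, any $m-1=r$ source weights are independent and uniform on $\{0,2\}$.

A kept subset with indicator $z$ gives the hidden state $2z/(m+1)$. Even and odd subsets give different states, so zero loss is attainable. The test node's neighbor has state $0$, which is the state of the empty subset. Every minimizer therefore predicts the label of the side that keeps even subsets. This label is $1$ for the first sampler and $-1$ for the second. ∎
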